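# A CHARACTERIZATION OF HOMOGENEOUS DISCRETE MODELS WITH RATIONAL MAXIMUM LIKELIHOOD ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multinomial model determined by an acyclic digraph (ADG) has a maximum likelihood estimate (MLE) that is a rational function of the counts, because its likelihood splits into multinomial factors with separate parameters. We prove a converse in which no graph, no independence relations and no variables are given in advance. Call a relatively closed set of strictly positive distributions on a finite set *homogeneous* if it is invariant under a transitive permutation group. A homogeneous model has a rational MLE if and only if it is generated by a system of independent dice that are permuted by the group. This holds if and only if it is the support of a prior whose predictive probabilities are rational in the counts. In general the dice need not admit a recursive order. They always do for contingency tables with at least four levels per variable, under the group that relabels the levels. The models are then exactly the ADG models, possibly with some parentless variables fixed to be uniform. Those with no such variable correspond one-to-one to essential graphs. The bound four is sharp. The proofs rest on a factorization theorem that requires no symmetry.

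## 1. Introduction.

Graphical Markov models determined by acyclic digraphs owe much of their usefulness to one feature. For categorical data the likelihood is a product of multinomial likelihoods, one for each vertex and each configuration of its parents. Maximum likelihood estimates are therefore ratios of counts, and Dirichlet priors give explicit posterior model probabilities. Andersson, Madigan and Perlman (1997) showed that the distinct ADG models are indexed by *essential graphs*, characterized these graphs, and proposed them as the space over which models should be selected and averaged.

It is natural to ask whether other models are equally explicit. Among undirected graphical models, only the decomposable ones are [Haberman (1974), Geiger, Meek and Sturmfels (2006)]. Huh and Sturmfels (2014) discuss the question for arbitrary discrete models. Building on Kapranov (1991), Huh (2014) proved that a rational MLE is a product of powers of linear forms in the counts. Duarte, Marigliano and Sturmfels (2021) showed that such an expression comes from a statistical model exactly when it is positive and its coordinates sum to one identically.

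This last criterion tests a proposed formula, but it does not describe the formulas that pass. Descriptions have been obtained in special cases:

1. two-way quasi-independence models [Coons and Sullivant (2021)];
2. families of log-linear models attached to lattice polytopes [Clarke and Cox (2020), Davies, Duarte, Portakal and Sorea (2023)];
3. parametrized curves [Bik and Marigliano (2022), Améndola, Nguyen and Oldekop (2025)].

In the present paper we answer the question for every model of positive distributions that treats all its outcomes alike, meaning that it is invariant under some transitive group of permutations of a finite sample space. Conditional independence models, hierarchical log-linear models and latent class models have this property, because they ignore the names of the levels. So do models for rankings that ignore the names of the items, and rotation-invariant models for grouped directions. We assume no parametrization and no bound on the dimension.

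Under this symmetry, the mechanism that makes ADG models explicit is the only one available. If the MLE is rational, then the likelihood is a product of multinomial likelihoods with variation-independent parameters, and the group permutes the factors. We call the factors *dice*. Acyclicity is a separate matter. It fails for a rotation-invariant model on eight points, but it is forced by invariance under relabelling of a contingency table with at least four levels per variable. Essential graphs can thus be recovered from two requirements that mention neither graphs nor conditional independence.

Two known tools are recorded in Appendices A and B. Systems of dice are defined in Section 2. In Section 3 we show that every model with a rational MLE, symmetric or not, is a product of variation-independent factors (Theorem 3.1). Section 4 resolves certain log-linear factors into dice. Theorem 5.1, the main result, is proved in Section 5, and Section 6 applies it to contingency tables (Theorem 6.1). Section 7 gives examples, two of which show that the hypotheses are needed. Bayesian updating is treated in Section 8.

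## 2. Rational estimates and systems of dice.

Let $X$ be a finite set of *states* and $\Delta(X)$ the set of strictly positive distributions on $X$. A *model* is a nonempty subset $M$ of $\Delta(X)$ that is closed in $\Delta(X)$. Data are vectors $u\in\Omega:=(0,\infty)^X$. Write $u(S):=\sum_{x\in S}u_x$ and $|u|:=u(X)$. An MLE is a maximizer of $\langle u,\log p\rangle$ over $p\in M$.

**Definition 2.1.** The model $M$ has a *rational MLE* if there is a vector $\Phi$ of real rational functions such that $\Phi(u)$ is an MLE for all $u$ in a dense subset of $\Omega$.

The next result is due to Huh (2014) and, in the statistical setting, to Duarte, Marigliano and Sturmfels (2021). A short proof under Definition 2.1 appears in Appendix A.

**Lemma 2.1.** *If $M$ has a rational MLE, then $\Phi(u)$ is the unique MLE for every $u\in\Omega$, $\Phi(p)=p$ for $p\in M$, and*

$$\Phi_x(u)=\lambda_x\prod_j \ell_j(u)^{h_j(x)},\qquad \ell_j(u):=\langle h_j,u\rangle. \tag{2.1}$$

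*The vectors $h_j\in\mathbb Z^X$ are nonzero and pairwise nonproportional, each is nonnegative or nonpositive, and $\sum_jh_j=0$.*

We call the $h_j$ the *rows* of $M$. By unique factorization they are determined by $M$, so every permutation of $X$ that preserves $M$ permutes its rows.

**Definition 2.2.** A *die* $\alpha$ on $X$ is a collection of at least two disjoint nonempty subsets of $X$, its *sides*. Their union $S_\alpha$ is its *support*. A *throw* of a finite family of dice selects one side of each. A state $x$ is *compatible* with a throw if it lies in the selected side of every die whose support contains $x$. The family is a *system of dice* if every throw is compatible with the same number $k\ge1$ of states.

Give each die a positive distribution $t_\alpha$ on its sides. Let $t_\alpha(x)$ be the probability of the side containing $x$, and put $t_\alpha(x):=1$ if $x\notin S_\alpha$. The *model of the system* is the set of all

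$$p(x)=k^{-1}\prod_\alpha t_\alpha(x). \tag{2.2}$$

This is the distribution obtained by throwing the dice independently and choosing a compatible state uniformly. The likelihood is a product of multinomial likelihoods, so the MLE is rational:

$$\hat t_\alpha(C)=u(C)/u(S_\alpha),\qquad C\in\alpha. \tag{2.3}$$

The model is closed, being the set of fixed points of this estimate. Taking $u=p$ shows that $p$ determines each $t_\alpha$ through (2.3). In particular, no die occurs twice in a system.

For example, let $X=\prod_{v\in V}X_v$ and let $D$ be an ADG on $V$. For each vertex $v$ and each configuration $z$ of its parents, take the die with support $\{x\mid x_{\mathrm{pa}(v)}=z\}$ whose sides record $x_v$. Acyclicity ensures that each throw determines exactly one state, and (2.2) is the recursive factorization of the ADG model.

## 3. Factorization of a model with a rational MLE.

No symmetry is assumed in this section. Fix $p^\circ\in M$ and let $E$ denote expectation under $p^\circ$. Given a partition of the rows into *blocks* $B_i$, define

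$$W_i:=\operatorname{span}\{h_j\mid j\in B_i\},\qquad M_i:=\{\varphi\in\Omega\mid\log\varphi\in W_i,\ E\varphi=1\},$$

$$\Phi^i_x(u):=\prod_{j\in B_i}\bigl(\ell_j(u)/\ell_j(p^\circ)\bigr)^{h_j(x)}.$$

Then $\Phi=p^\circ\prod_i\Phi^i$. The function $w_i:=\sum_{j\in B_i}|h_j|$ belongs to $W_i$. Let $Z_i$ be its support. Every member of $W_i$ vanishes off $Z_i$.

**Theorem 3.1.** *Let $M$ have a rational MLE. There is a partition of the rows, determined by $M$ alone, with the following properties.*

*(i) The rows of each block sum to zero. In particular, $\dim W_i\ge2$.*

*(ii) For $u\in\Omega$ we have $\Phi^i(u)\in M_i$, and there is $\kappa_i(u)>0$ such that*

$$E[f\,\Phi^i(u)]=\kappa_i(u)\langle f,u\rangle\qquad\text{for all }f\in W_i. \tag{3.1}$$

*(iii) The map $(\varphi_i)\mapsto p^\circ\prod_i\varphi_i$ is a bijection from $\prod_iM_i$ onto $M$. In particular,*

$$E\prod_i\varphi_i=1\qquad\text{whenever each }\varphi_i\in M_i. \tag{3.2}$$

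The splitting in (i) is a counterpart of the Cayley structure of dual defective toric varieties. Furukawa and Ito (2021) obtain that structure from the linearity of contact loci, and we use the linearity of the fibers of $\Phi$ in the same way.

We turn to the proof. The Jacobian matrix of $\log\Phi$ is

$$H(u)=\sum_jh_jh_j^{\mathsf T}/\ell_j(u),$$

which is symmetric and satisfies $H(u)u=0$. Let $\Omega^\circ$ be the set on which its rank is maximal. The gradient of $\log|\ell_j/\ell_{j'}|$ is

$$n_{jj'}(u):=h_j/\ell_j(u)-h_{j'}/\ell_{j'}(u).$$

Put $j\sim j'$ if $n_{jj'}(u)$ lies in the range of $H(u)$ for all $u\in\Omega^\circ$. The blocks are the classes of this equivalence relation.

Call $u\in\Omega^\circ$ *generic* if $n_{jj'}(u)$ lies outside the range of $H(u)$ whenever $j\not\sim j'$. The nongeneric points of $\Omega$ lie in a proper algebraic set. Let $H_i$ be the part of $H$ contributed by $B_i$, and let $N_i(u):=\{f\in W_i\mid\langle f,u\rangle=0\}$. This space is spanned by the $n_{jj'}(u)$ with $j,j'\in B_i$.

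**Fact 1.** *Property (i) holds. If $u$ is generic and $n\in N_i(u)$, there is $c\in\mathbb R^X$ with $H_i(u)c=n$ and $H_l(u)c=0$ for all $l\ne i$.*

**Proof.** Fix a generic $u$ and let $K:=\ker H(u)$. Near $u$, the fiber of $\Phi$ through $u$ is a manifold with tangent space $K$. The fiber is also convex, since a distribution that maximizes two log-likelihoods maximizes their convex combinations. As $u\in K$, the fiber therefore contains a neighborhood of $u$ in $K$.

The restrictions of $\ell_j$ and $\ell_{j'}$ to $K$ are proportional exactly when $j\sim j'$. Hence there are pairwise nonproportional linear forms $\rho_i$ on $K$ such that

$$\ell_j(u')=\rho_i(u')\ell_j(u),\qquad u'\in K,\ j\in B_i.$$

Constancy of $\Phi_x$ on the fiber says that $\prod_i\rho_i^{\sum_{j\in B_i}h_j(x)}=1$. Unique factorization gives (i).

Now let $j,j'\in B_i$. The differential of $\log|\ell_j/\ell_{j'}|$ annihilates $\ker H$ throughout $\Omega^\circ$. By the constant rank theorem this function equals $\psi\circ\log\Phi$ near $u$, for some smooth $\psi$. Let $c:=\nabla\psi(\log\Phi(u))$. For $u'$ in the fiber near $u$, the chain rule gives $H(u')c=n_{jj'}(u')$, that is,

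$$\sum_l\frac{H_l(u)c}{\rho_l(u')}=\frac{n_{jj'}(u)}{\rho_i(u')}.$$

The functions $1/\rho_l$ are linearly independent. This proves the assertion for $n=n_{jj'}(u)$, and the general case follows by linearity. □

**Proof of Theorem 3.1.** Let $d_i:=\dim W_i-1$. By (i), $\Phi^i(u)$ depends only on a vector $\tau_i(u)$ of $d_i$ ratios of the forms $\ell_j$, $j\in B_i$. By Fact 1, the map $u\mapsto(\log\Phi^i(u))_i$ has rank $\sum_id_i$ at a generic point. Hence $u\mapsto(\tau_i(u))_i$ is a submersion there, and the $\tau_i$ can be varied independently. Since $\Phi$ sums to one,

$$E\prod_i\Phi^i(u^i)=1 \tag{3.3}$$

for an open set of tuples $(u^i)$. By rationality it holds for all tuples. Taking $u^l=p^\circ$ for $l\ne i$ shows that $\Phi^i(u)\in M_i$.

Differentiating $E\Phi^i(u)=1$ gives $H_i(u)(p^\circ\Phi^i(u))=0$. At generic $u$, Fact 1 then shows that $p^\circ\Phi^i(u)$ is orthogonal to $N_i(u)$. This is (3.1), with $\kappa_i(u)=E[w_i\Phi^i(u)]/\langle w_i,u\rangle$. Continuity extends it to $\Omega$ and proves (ii).

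For $f\in W_i$, the function $t\mapsto Ee^{f+tw_i}$ increases, with positive derivative, from $1-p^\circ(Z_i)$ to infinity. Thus $M_i$ is an analytic graph over $W_i/\mathbb Rw_i$, and is a connected analytic manifold of dimension $d_i$. The image of $\Phi^i$ contains an open subset of it. So (3.2) follows from (3.3) by analytic continuation.

For $\varphi\in M_i$, apply (3.1) to $f=\log(\varphi/\Phi^i(u))$ and use $\log z\le z-1$:

$$\kappa_i(u)\langle f,u\rangle\le E[\varphi-\Phi^i(u)]=0.$$

Equality holds only if $\varphi=\Phi^i(u)$. Thus $(\Phi^i(u))_i$ is the unique maximizer of the likelihood over $\prod_iM_i$. Now let $p=p^\circ\prod_i\varphi_i$, which is a distribution by (3.2). For the data $u=p$, no distribution has greater likelihood than $p$. Hence $\varphi_i=\Phi^i(p)$ and $p=\Phi(p)\in M$. Conversely, every $p\in M$ equals $p^\circ\prod_i\Phi^i(p)$. This proves (iii). □

## 4. Log-linear factors.

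Let $f_1,\dots,f_s$ be Laurent polynomials in $\theta=(\theta_1,\dots,\theta_n)$ with positive coefficients, and put $f:=\sum_iz_if_i$. Let $Y$ be the set of terms of $f$, and let $Y_i$ be the set of terms of $z_if_i$. Write $b_y$ for the exponent vector of $y$ in $(\theta,z)$, and $f_S$ for the sum of the terms in $S\subseteq Y$.

The *log-linear model* $L=L(f_1,\dots,f_s)$ consists of the distributions $p_y=f_{\{y\}}/f$ at positive arguments. Let $W$ be the space of functions on $Y$ that are linear in $b_y$. It contains each indicator $1_{Y_i}$. It is determined by $L$, being spanned by the constants and the functions $\log p-\log p'$ with $p,p'\in L$. As is well known [Haberman (1974)], the MLE is the unique $\hat p\in L$ with

$$|u|\langle w,\hat p\rangle=\langle w,u\rangle\qquad\text{for all }w\in W. \tag{4.1}$$

We say that $L$ satisfies the *vertex condition* if each $b_y$ is a vertex of the convex hull of all of them. This is automatic if the $f_i$ are multilinear.

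**Proposition 4.1.** *If $L$ satisfies the vertex condition and has a rational MLE, then $L$ is the model of a system of dice with $k=1$. The system can be chosen canonically: a bijection of state spaces that carries one such model to another carries dice to dice.*

The proof requires two facts and a definition.

**Fact 2.** *Under these hypotheses there are a collection $\mathcal S$ of nonempty subsets of $Y$, whose indicators span $W$, and nonzero integers $m_S$, such that*

$$|u|\Phi_y(u)=\lambda_y\prod_{S\in\mathcal S,\ S\ni y}u(S)^{m_S}. \tag{4.2}$$

**Proof.** Multiply (2.1) by $|u|$. This adds the constant row $1$, which we merge with any constant row already present, discarding a zero result. As $u$ varies, $\log(|u|\Phi(u))$ ranges over a translate of $W$. The functions $\log|\ell_j|$ are linearly independent modulo constants, so the rows lie in $W$ and span it. It remains to show that each row takes only one nonzero value.

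Represent each row by a linear functional on the exponent space. For any such functional $w$, let $\partial_w$ be the derivation that multiplies a monomial with exponent $b$ by $w(b)$. Let $\operatorname{in}_wg$ be the sum of the terms of $g$ on which $w$ is minimal. Call $g$ *$w$-homogeneous* if $\operatorname{in}_wg=g$. Divisibility refers to the ring of complex Laurent polynomials.

For the data $u_y=f_{\{y\}}$ we have $|u|\Phi(u)=u$. Therefore

$$f_{\{y\}}=\text{const}\cdot\prod_j(\partial_{h_j}f)^{h_j(y)} \tag{4.3}$$

identically. Let $h$ be a row and $q$ an irreducible factor of $\partial_hf$. Choose $y$ with $h(y)\ne0$. The left side of (4.3) is a unit, so $q$ also divides $\partial_{h'}f$ for some other row $h'$. Thus $q$ divides $\partial_wf$ for every $w$ in the plane $\Pi$ spanned by $h$ and $h'$.

Take $w\in\Pi$ with $\mu:=\min_yw(b_y)<0$, and let $g:=\operatorname{in}_wf$. Since $\operatorname{in}_w(\partial_wf)=\mu g$, the polynomial $\operatorname{in}_wq$ divides $g$. For $w'\in\Pi$ it also divides $\partial_{w'}g$, which is either zero or $\operatorname{in}_w(\partial_{w'}f)$.

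Now $g$ has no repeated factor. A repeated factor would give one in the part of $g$ on some edge of its Newton polytope. By the vertex condition that part is a binomial, and binomials have no repeated factors. Consequently each irreducible factor $q_0$ of $\operatorname{in}_wq$ divides $\partial_{w'}q_0$. Comparison of Newton polytopes shows that the quotient is constant, so $q_0$ is $w'$-homogeneous. Hence $\operatorname{in}_wq$ is homogeneous for every member of $\Pi$.

Consider the image of the Newton polytope of $q$ under $(h,h')$. If it is not a point, its inner edge normals have a linear dependence with positive coefficients. (For a segment, take the two opposite normals.) By the preceding paragraph, each of these normals is nonnegative on all the $b_y$. So each vanishes on all the $b_y$, contrary to the independence of $h$ and $h'$.

Thus every irreducible factor of $\partial_hf$ is $h$-homogeneous. So is $\partial_hf$ itself, which means that $h$ takes only one nonzero value. □

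**Definition 4.1.** Nonempty sets $S,T\subseteq Y$ are *twins* if $1_S,1_T\in W$ and $f_S/f_T$ is a constant multiple of a monomial.

The last condition says that there is a bijection $y\mapsto y'$ from $T$ to $S$ such that, for each $p\in L$, the ratio $p_{y'}/p_y$ does not depend on $y$. Being twins therefore depends only on $L$. We write $S=T+e$, where $e=b_{y'}-b_y$.

**Fact 3.** *Suppose that $f_1,\dots,f_s$ are multilinear and not all monomials, and that $L$ has a rational MLE. Then there are distinct twins whose bijection preserves each $Y_i$.*

**Proof.** Let $\Lambda$ be the lattice generated by the differences of exponents that belong to the same $f_i$. We use induction on its rank.

*Step 1: reduction to irreducible polynomials.* The irreducible factors of a multilinear polynomial involve disjoint sets of variables. Here they can be scaled to have positive coefficients. Replace the $f_i$ by the list $q_1,q_2,\dots$ of their nonmonomial irreducible factors, keeping one copy of each up to scale. This changes neither $\Lambda$ nor the zero set of $\prod_if_i$ in the torus. By Lemma B.1 the new family also has a rational MLE.

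Suppose that the new family has twins of the required kind, with parts $S_l=T_l+e$ among the terms of $q_l$. If $T_l\ne\varnothing$, the nonzero vector $e$ is supported on the variables of $q_l$. Each $f_i$ therefore has at most one factor $q_l$ with $T_l\ne\varnothing$. Let $S$ consist of the terms of the original family whose component in that factor lies in $S_l$, and define $T$ likewise.

Some linear function of the $\theta$-exponents equals $1_{S_l}$ plus a constant on the terms of each $q_l$. The same function equals $1_S$ plus a constant on each $Y_i$. Hence $1_S\in W$, and likewise $1_T\in W$. So $S$ and $T$ are twins of the required kind. We may thus assume that the $f_i$ are irreducible, nonmonomial and pairwise nonproportional.

*Step 2: splitting one polynomial.* Let $f_1$ have the most terms, and take $\mathcal S$ from Fact 2. We claim that $Y_1\notin\mathcal S$. Otherwise (4.3) shows that $f_1$ divides $f_S$ for some other $S\in\mathcal S$. It then divides the coefficient of each $z_i$ in $f_S$, which is a partial sum of $f_i$. A nonzero multilinear multiple of $f_1$ has at least as many terms as $f_1$. So each nonzero coefficient is the whole of $f_i$, and irreducibility forces $i=1$. Thus $S=Y_1$, a contradiction.

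On the other hand, some $S\in\mathcal S$ is contained in $Y_1$. To see this, let $u$ equal $\varepsilon$ on $Y_1$ and $1$ elsewhere. If there were no such $S$, the fitted counts (4.2) would have positive limits as $\varepsilon\to0$. But by (4.1) their sum over $Y_1$ is $\varepsilon|Y_1|$.

We have found $\varnothing\ne S\subsetneq Y_1$ with $1_S\in W$. Replace $f_1$ by its two partial sums corresponding to $S$ and $Y_1\setminus S$. This leaves $W$ and $L$ unchanged. It lowers the rank of $\Lambda$, since a functional representing $1_S$ vanishes on the new lattice but not on the old one.

If the new rank is positive, the induction hypothesis applies. If it is zero, then $s=1$ and $f_1$ is a binomial, whose two terms are twins. □

**Proof of Proposition 4.1.** We use induction on $|Y|$. If $|Y|=1$, no dice are needed. Otherwise, Fact 2 allows $L$ to be presented by one multilinear polynomial, with a variable for each member of $\mathcal S$. So distinct twins exist by Fact 3.

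Regard members of $W$ as linear functionals on the span of the $b_y$. Let $S=T+e$ be distinct twins. For $y\in T$ we have $1_S(e)=1-1_S(y)$. If this vanished, then $T\subseteq S$, and hence $T=S$. Thus distinct twins are disjoint. Each class of twins with at least two members is therefore a die. Call these dice *terminal*.

Suppose that $S'$ is a side of a terminal die and that $1_{S'}(e)\ne0$. Say $1_{S'}(e)=1$, so that $S\subseteq S'$. Let $T'=S'+e'$ be a twin of $S'$ other than $S'$. Then $S+e'\subseteq T'$ is disjoint from $S$, so $1_S(e')=-1$. Since $1_S\ge0$ on $T'$, it follows that $S'\subseteq S$, whence $S'=S$. Similarly, $1_{S'}(e)=-1$ implies $S'=T$.

A move from $y\in T$ to its translate in $S$ therefore changes the side of one terminal die and does not affect membership in any other side. Let $Y'$ be the set of orbits under these moves, and $\pi:Y\to Y'$ the quotient map.

Choose a reference side $T_\alpha$ of each terminal die and write its sides as $C=T_\alpha+e_C$. The vector $b_y-\sum_{C\ni y}e_C$ is constant on orbits. Hence, within an orbit, each combination of sides of the terminal dice whose supports contain that orbit occurs exactly once. In particular, the states that lie only in reference sides form a transversal $Y_0$, which we identify with $Y'$.

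By the definition of twins, each $p\in L$ has the form

$$p_y=p'(\pi y)\prod_{\alpha\text{ terminal}}t_\alpha(y), \tag{4.4}$$

where $p'$ is the marginal of $p$ on $Y'$. On $Y_0$ we have $p'=p\prod_\alpha t_\alpha(T_\alpha)^{-1_{T_\alpha}}$. Since $1_{T_\alpha}\in W$, the distribution $p'$ belongs to the log-linear model $L'$ defined by the terms in $Y_0$.

Conversely, every $p'\in L'$ and every choice of the $t_\alpha$ occur together. Tilting $p$ by linear combinations of the $1_C$ changes the $t_\alpha$ arbitrarily while keeping $p'$ fixed. For $w\in W$, the function $w-\sum_Cw(e_C)1_C$ is constant on orbits and agrees with $w$ on $Y_0$. Tilting by it changes $p'$ arbitrarily within $L'$ while keeping the $t_\alpha$ fixed.

The model $L'$ satisfies the vertex condition. By (4.4) its MLE is the marginal of that of $L$, and so is rational. Apply the induction hypothesis to $L'$, pull its dice back through $\pi$, and add the terminal dice. The terminal dice, the map $\pi$ and the set $L'$ of marginals all depend only on $L$, so the construction is canonical. □

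## 5. Characterization of homogeneous models.

**Theorem 5.1** (Characterization). *Let $G$ be a transitive group of permutations of a finite set $X$, and let $M\subseteq\Delta(X)$ be a $G$-invariant model. Then $M$ has a rational MLE if and only if it is the model of a system of dice that are permuted by $G$.*

**Corollary 5.1.** *In such a system, all sides of a given die have the same size. If $|\alpha|$ denotes the number of sides of $\alpha$, then for every state $x$,*

$$|X|=k\prod_{\alpha:\ x\in S_\alpha}|\alpha|.$$

*In particular, if $|X|$ is prime, the only homogeneous models with a rational MLE are $\Delta(X)$ and the model consisting of the uniform distribution.*

The "if" assertion of Theorem 5.1 is (2.3). For the converse, suppose that $M$ has a rational MLE. The MLE for constant data is $G$-invariant, hence uniform. We take it as $p^\circ$ in Theorem 3.1. The group permutes the blocks.

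For a block $i$ and a state $x$, let $b^i_x:=(h_j(x))_{j\in B_i}$. Then $W_i$ consists of the linear functions of $b_x^i$. Let $K_i$ be the cone generated by these vectors. Its dimension is at least two, and it is pointed because $w_i(x)>0$ whenever $b^i_x\ne0$. Each $g\in G$ induces a permutation of coordinates that carries $b^i_x$ to $b^{gi}_{gx}$.

**Fact 4.** *Every nonzero $b^i_x$ lies on an extreme ray of $K_i$, and the stabilizer of block $i$ permutes these rays transitively.*

**Proof.** Fix an extreme ray $\rho$ of $K_i$. Choose $f\in W_i$ with $f\ge0$ that vanishes exactly where $b^i_x\in\rho$. For $a>0$, choose $t(a)$ so that $\exp(-af+t(a)w_i)\in M_i$. Members of $M_i$ are bounded by $|X|$. Evaluation at a state with $b^i_x\in\rho\setminus\{0\}$ thus shows that $t(a)$ is bounded above. Letting $a\to\infty$ along a subsequence, we obtain a function in the closure of $M_i$ that vanishes wherever $b^i_x\notin\rho$.

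For each block $l$ in the orbit of $i$, choose $g_l\in G$ with $g_li=l$, and let $\varphi_l$ be the translate of this function by $g_l$. For all other blocks let $\varphi_l:=1$. By (3.2) and continuity, $\prod_l\varphi_l$ is nonzero at some state $x_0$. Hence $b^l_{x_0}\in g_l\rho$ for every $l$ in the orbit of $i$.

Given any $x$, choose $g$ with $gx=x_0$. Then $b^i_x\in g^{-1}g_{gi}\,\rho$, and $g^{-1}g_{gi}$ stabilizes block $i$. □

**Fact 5.** *Each extreme ray of $K_i$ contains only one nonzero value of $b^i_x$.*

**Proof.** We drop the index $i$ from $b$, $W$ and $Z$. An extreme ray $\rho$ spans a two-dimensional face with some other extreme ray $\tilde\rho$. By Fact 4, every $b_x$ in this face lies on one of the two rays. Let $e\in\rho$ generate the additive group generated by the $b_x$ on $\rho$. Write those that are nonzero as $b_x=n_xe$, and put

$$\psi(s):=\sum_{x:\ b_x\in\rho\setminus\{0\}}p^\circ_xs^{n_x}.$$

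Define $\tilde e$ and $\tilde\psi$ in the same way from $\tilde\rho$.

Given $a,\tilde a>0$, take $u\ge0$, supported on one state from each ray, with $\sum_xu_xb_x=ae+\tilde a\tilde e$. Apply Theorem 3.1(ii) to $u+\varepsilon p^\circ$ and let $\varepsilon\to0$. Taking $f=w_i$ in (3.1) shows that $\kappa_i$ stays bounded. Taking a nonnegative $f\in W$ that vanishes exactly on the face then shows that $\Phi^i_x\to0$ off the face. On the two rays the limits are the corresponding powers of

$$s=\prod_{j\in B_i}\Bigl(\frac{ae_j+\tilde a\tilde e_j}{\ell_j(p^\circ)}\Bigr)^{e_j},\qquad \tilde s=\prod_{j\in B_i}\Bigl(\frac{ae_j+\tilde a\tilde e_j}{\ell_j(p^\circ)}\Bigr)^{\tilde e_j},$$

where factors with exponent zero are omitted. Both $s$ and $\tilde s$ are positive. The equations $E\Phi^i=1$ and (3.1) become

$$\psi(s)+\tilde\psi(\tilde s)=p^\circ(Z),\qquad \frac{s\psi'(s)}{\tilde s\tilde\psi'(\tilde s)}=\frac a{\tilde a}. \tag{5.1}$$

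By Theorem 3.1(i), $s$ and $\tilde s$ are rational functions of $(a:\tilde a)$ on the complex projective line. By (5.1) they are nonconstant. Their product form gives

$$a\operatorname{ord}s+\tilde a\operatorname{ord}\tilde s=0$$

at every point $(a:\tilde a)$.

At a zero of $s$, the first equation in (5.1) makes $\tilde s$ finite and nonzero, so $a=0$. There $\tilde s$ is a nonzero limit of positive values, and therefore $\tilde s\tilde\psi'(\tilde s)>0$. The second equation now shows that the zero of $s$ is simple. Thus $s$ has degree one, and by symmetry so has $\tilde s$.

By the first equation, $s$ and $\tilde s$ have the same pole. Hence $\tilde s=A+Bs$ for real constants $A$ and $B$. Differentiating twice gives $\psi''(s)+B^2\tilde\psi''(\tilde s)=0$. Both summands are nonnegative at positive arguments. So $\psi$ is linear, and every $n_x$ equals one. □

**Proof of Theorem 5.1** ("only if"). Let $Y^i$ be the set of nonzero vectors $b^i_x$. By Facts 4 and 5, the stabilizer of block $i$ is transitive on $Y^i$. Hence each member of $Y^i$ corresponds to the same number of states. Also $w_i$ is constant on $Z_i$, so $1_{Z_i}\in W_i$.

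Let $L_i$ be the log-linear model on $Y^i$ defined by $\sum_{b\in Y^i}\theta^b$. Then $M_i$ consists exactly of the functions

$$\varphi(x)=\begin{cases}|Y^i|\,q(b^i_x),&x\in Z_i,\\ 1,&x\notin Z_i,\end{cases}\qquad q\in L_i.$$

Under this correspondence (3.1) becomes (4.1), so $L_i$ has a rational MLE. It satisfies the vertex condition, because its exponents lie on distinct extreme rays.

Apply Proposition 4.1 to each $L_i$ and pull the dice back to $X$. They are permuted by $G$, since their construction is canonical. By Theorem 3.1(iii), $M$ is the set of all

$$p(x)=c(x)\prod_\alpha t_\alpha(x),\qquad c(x):=|X|^{-1}\prod_{i:\ x\in Z_i}|Y^i|.$$

The function $c$ is $G$-invariant, hence constant. Letting the $t_\alpha$ tend to point masses shows that every throw is compatible with exactly $1/c$ states. The dice therefore form a system with $k=1/c$. □

**Proof of Corollary 5.1.** Fix a side $C$ of $\alpha$. Choose a throw that selects a translate of $C$ on every die in the orbit of $\alpha$. Among the sides of those dice, a compatible state lies only in translates of $C$. By transitivity the same is true of every state. So all sides of $\alpha$ are translates of $C$. For constant data, (2.3) now gives $\hat t_\alpha=1/|\alpha|$. Since the MLE is then uniform, (2.2) gives the product formula. If $|X|$ is prime, the formula leaves either no die or a single die with $|X|$ sides. □

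## 6. Contingency tables: recovery of the essential graphs.

Let $X=\prod_{v\in V}X_v$, and let $G$ be the product of the symmetric groups of the $X_v$. A $G$-invariant model is called *label-invariant*. Theorem 5.1 applies to such models for tables of every size. For tables that are not too small, the dice can be identified completely.

**Theorem 6.1.** *Suppose that $|X_v|\ge4$ for every $v$. A label-invariant model $M$ has a rational MLE if and only if there are an ADG $D$ on $V$ and a set $V_0$ of parentless vertices such that $M$ consists of all positive $D$-Markovian distributions under which each variable in $V_0$ is uniform.*

The set $V_0$ consists of the variables that are uniform under every member of $M$. An ADG model is the closure of its positive part, and distinct ADG models correspond to distinct essential graphs [Andersson, Madigan and Perlman (1997)]. Theorem 6.1 therefore has the following consequence.

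**Corollary 6.1.** *Suppose that $|X_v|\ge4$ for every $v$. The label-invariant models that have a rational MLE and do not force any variable to be uniform correspond one-to-one to the essential graphs on $V$.*

For two, three, four and five variables there are thus $2$, $11$, $185$ and $8{,}782$ such models, however large the table.

We turn to the proof. Take the invariant system supplied by Theorem 5.1. For each die let $N_\alpha$ be the span of the differences $1_C-1_{C'}$ of its sides. By Corollary 5.1, if $n_\alpha\in N_\alpha$ are small, then $p^\circ\prod_\alpha(1+n_\alpha)\in M$. Since this sums to one identically,

$$E[n_1\cdots n_m]=0 \tag{6.1}$$

whenever $n_1,\dots,n_m$ belong to the spaces of $m\ge1$ distinct dice. In particular, these spaces are mutually orthogonal.

Fix a die $\alpha$ and a variable $v$ with levels $1,\dots,r$. Write $n(a)$ for the slice of a function $n$ at level $a$. Permutations of these levels act on the dice.

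**Fact 6.** *One of the following holds.*

*(I) Every permutation of the levels of $v$ fixes $\alpha$.*

*(II) The support of $\alpha$ lies within one level of $v$.*

*(III) We have $r=4$ and, after renumbering, $n(1)=n(2)=-n(3)=-n(4)$ for all $n\in N_\alpha$.*

**Proof.** Call two levels equivalent if they are equal or their transposition fixes $\alpha$. If there is one class, (I) holds. Note that disjoint transpositions $\sigma,\tau$ satisfy

$$(1-\sigma)(1-\tau)n=0 \tag{6.2}$$

for every function $n$.

*Case 1.* The classes are, say, $\{1\}$ and $\{2,\dots,r\}$. Let $\tau$ transpose two levels other than $1$. Since $r\ge4$, there is a transposition $\sigma=(1\,b)$ disjoint from $\tau$. For $n\in N_\alpha$, (6.2) puts $(1-\tau)n$ in $N_\alpha\cap N_{\sigma\alpha}=0$. Thus $n(2)=\dots=n(r)$.

Take $n=1_C-1_{C'}$, and put $\xi:=n(1)$ and $\eta:=n(2)$. Their values lie in $\{0,1,-1\}$. The dice $\alpha,(1\,2)\alpha,\dots,(1\,r)\alpha$ are distinct, because a point stabilizer is a maximal subgroup of the symmetric group. Apply (6.1) to two, and then to four, of the corresponding translates of $n$. With sums taken over the cells of a slice,

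$$\sum\bigl(2\xi\eta+(r-2)\eta^2\bigr)=0,\qquad\sum\bigl(4\xi\eta+(r-4)\eta^2\bigr)=0.$$

Hence $r\sum\eta^2=0$. This holds for every pair of sides, which gives (II).

*Case 2.* Every class has at most $r-2$ levels. Then there are disjoint transpositions $\sigma=(a\,b)$ and $\tau=(c\,d)$ that both move $\alpha$. For $n\in N_\alpha$, take the inner product of (6.2) with $n$. Orthogonality gives $\langle\sigma\tau n,n\rangle=-\langle n,n\rangle$, so $\sigma\tau n=-n$. That is, $n(a)=-n(b)$, $n(c)=-n(d)$, and all other slices vanish.

Suppose that there is a fifth level $e$. Take a nonzero $n\in N_\alpha$, say with $n(a)\ne0$. Then $(a\,e)n\notin N_\alpha$, so $(a\,e)n$ is orthogonal to $n$. But their inner product is at least $\|n(b)\|^2>0$. Thus $r=4$.

Renumber so that any class of size two is $\{1,2\}$ or $\{3,4\}$. The preceding argument applies to both $(1\,3)(2\,4)$ and $(1\,4)(2\,3)$, and gives (III). □

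**Fact 7.** *Alternative (III) does not occur.*

**Proof.** Suppose that (III) holds for some variable. Then $(1\,3)(2\,4)$ negates every $1_C-1_{C'}$, so it interchanges every pair of sides. Hence $\alpha$ has two sides, and $N_\alpha$ is spanned by $n=1_C-1_{C'}$.

For a variable of type (I), all transpositions multiply $n$ by the same sign. A negative sign would make $n$ vanish off every pair of levels, and hence everywhere. So $n$ does not depend on that variable.

Let $P$ and $R$ be the sets of variables of types (II) and (III), and let $\chi:=(1,1,-1,-1)$. We have shown that, for some configuration $z$,

$$n(x)=\pm1_{\{x_P=z\}}\prod_{v\in R}\chi(x_v).$$

By relabelling the variables in $R$ we can replace $\chi$ by $(1,-1,1,-1)$ or by $(1,-1,-1,1)$. The three resulting functions are nonproportional, so they belong to three distinct dice. Their product is $\pm1_{\{x_P=z\}}$, which contradicts (6.1). □

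**Proof of Theorem 6.1** ("only if"). Fix a die, and let $P$ be its set of variables of type (II). By Facts 6 and 7, its support is a cylinder $\{x_P=z\}$. Its sides form a partition of this cylinder that is invariant under all relabellings of the other variables.

Suppose that two cells $x,x'$ in one side differ at $v$. Transpose $x'_v$ with a level other than $x_v$ and $x'_v$. This fixes $x$, so it takes $x'$ to a cell in the same side that differs from $x'$ only at $v$. By invariance, any two cells of the cylinder that differ only at $v$ lie in one side. It follows that the sides record $x_A$ for some nonempty $A\subseteq V\setminus P$.

Thus each orbit $l$ of dice is described by a pair $(A_l,P_l)$, with one die for each configuration of $P_l$. The model consists of all

$$p(x)=k^{-1}\prod_lt_l(x_{A_l}\mid x_{P_l}), \tag{6.3}$$

where the $t_l$ are arbitrary positive conditional distributions.

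The sets $A_l$ are disjoint. Indeed, if $v\in A_l$, a centered function of $x_v$ lies in the sum of the spaces $N_\alpha$ over orbit $l$. These sums are orthogonal for different $l$.

Write $l\to l'$ if $A_l$ meets $P_{l'}$. Suppose that there is a cycle $l_1\to\dots\to l_m\to l_1$ of distinct orbits. Choose $v_j\in A_{l_j}\cap P_{l_{j+1}}$, with indices taken modulo $m$. A throw specifies each $x_{A_l}$ as an arbitrary function of $x_{P_l}$. We can therefore choose one that requires

$$x_{v_{j+1}}=1\iff x_{v_j}=1\quad(j<m),\qquad x_{v_1}=1\iff x_{v_m}\ne1.$$

No state is compatible with this throw. So the relation has no cycle.

Order each $A_l$. As parents of $v\in A_l$, take $P_l$ and the earlier members of $A_l$. Let $V_0:=V\setminus\bigcup_lA_l$, and give its members no parents. The resulting digraph is acyclic, and (6.3) is the asserted model.

("if"). Take the dice of $D$ described in Section 2 and omit those of the vertices in $V_0$. This is a system with $k=\prod_{v\in V_0}|X_v|$, and (2.3) applies. □

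## 7. A brief catalog.

**Example 7.1** (Rankings). Let $X$ be the set of rankings of $n$ items, and let $G$ rename the items. For each set $A$ of at most $n-2$ items, take the die supported on the rankings whose first $|A|$ items form $A$, with sides that record the next item. This is an invariant system with $k=1$. Its model is the family of positive L-decomposable distributions of Critchlow, Fligner and Verducci (1991). By Theorem 5.1, every model for rankings that ignores the names of the items and has a rational MLE arises from some invariant system.

**Example 7.2** (A system with no first die). Let $X=\mathbb Z/8\mathbb Z$, and let $G$ be the group of rotations. Put $C_j:=\{j,j-2,j-3\}$, and take the four two-sided dice $\{C_j,C_{j+4}\}$.

Each state is compatible with two of the sixteen throws. No two states are compatible with the same throw, because the differences of $0,2,3$ cover every residue except $4$. Thus the dice form a system with $k=1$, and

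$$p(x)=t_x\,t_{x+2}\,t_{x+3},\qquad t_{j+4}=1-t_j,$$

is a four-dimensional rotation-invariant model with a rational MLE.

No die has support $X$, so none can serve as the root of an event tree in the sense of Smith and Anderson (2008). The total count $|u|$ is not a factor of the denominator of the MLE, whereas it is for every ADG model. So this is not an ADG model under any identification of $X$ with a table. Combinatorially, a system with $k=1$ is a partition of the set of throws into subcubes. Such partitions, including ones that do not come from trees, are well known; see Filmus et al. (2023).

**Example 7.3** (Four levels are needed). On a $3\times3$ table with levels in $\mathbb Z/3\mathbb Z$, let $M$ assert that $x_1+x_2$ and $x_1-x_2$ are independent. Every permutation of three levels is affine, so relabelling permutes these two dice. Thus $M$ is label-invariant and has a rational MLE. That MLE involves diagonal sums of the table, so $M$ does not have the form given in Theorem 6.1.

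**Example 7.4** (Transitivity is needed). The Hardy–Weinberg model $(t^2,2t(1-t),(1-t)^2)$ has a rational MLE and a symmetry group with two orbits. One of its rows is $(2,1,0)$. By (2.3), every row of the model of a system of dice is a multiple of an indicator. So Theorem 5.1 fails for groups with two orbits, although Theorem 3.1 still applies.

For a general transitive group, Theorem 5.1 reduces the determination of all invariant models with a rational MLE to a finite problem about partitions. We have not attempted to list the solutions beyond Corollary 5.1 and Theorem 6.1.

## 8. Bayesian updating and model averaging.

Let $\nu$ be a prior distribution on $\Delta(X)$. Its support in $\Delta(X)$ is a model. We say that $\nu$ has a *rational prediction rule* if there are rational functions $R_x$ such that

$$R_x(n)=\frac{\int p_x\prod_yp_y^{n_y}\,d\nu(p)}{\int\prod_yp_y^{n_y}\,d\nu(p)}$$

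for every vector $n$ of positive integer counts at which $R_x$ is defined. This is far weaker than the linear prediction rule associated with the Dirichlet family [cf. Zabell (1982)].

**Theorem 8.1.** *The support of a prior with a rational prediction rule has a rational MLE. For a model $M$ that is invariant under a transitive group $G$, the following are equivalent:*

*(i) $M$ has a rational MLE;*

*(ii) $M$ is the support of a prior with a rational prediction rule;*

*(iii) $M$ is the model of a system of dice permuted by $G$.*

**Proof.** Let $M$ be the support of such a prior, and let $F(u):=\max_{p\in M}\langle u,\log p\rangle$. The logarithm of any MLE is a subgradient of the convex function $F$. So for almost every $u$ there is a unique MLE $\hat p$. Fix such a $u$, and put $n:=\lfloor su\rfloor$ with $s\to\infty$.

Let $O$ be a neighborhood of $\hat p$. The upper level sets of the likelihood are compact, so there is $\delta>0$ with $\langle u,\log p\rangle\le F(u)-3\delta$ on $M\setminus O$. We have $(1-o(1))u\le n/s\le u$ and $\log p\le0$. Hence, for large $s$, the quantity $\langle n/s,\log p\rangle$ is at most $F(u)-2\delta$ on $M\setminus O$. It is at least $F(u)-\delta$ on a fixed smaller neighborhood of $\hat p$, which has positive prior probability. Thus the posterior concentrates at $\hat p$, and $R_x(n)\to\hat p_x>0$.

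For almost every $u$, the leading homogeneous parts of the numerator and denominator of each $R_x$ are nonzero at $u$. Their degrees must then agree, and their ratio at $u$ is $\hat p_x$. So $M$ has a rational MLE.

This proves the first assertion, and with it that (ii) implies (i). Theorem 5.1 shows that (i) implies (iii). Given (iii), assign independent uniform priors to the $t_\alpha$. The resulting prior has support $M$. If $C_\alpha(x)$ is the side of $\alpha$ containing $x$, its prediction rule is

$$R_x(n)=k^{-1}\prod_{\alpha:\ x\in S_\alpha}\frac{n(C_\alpha(x))+1}{n(S_\alpha)+|\alpha|}.\qquad\square$$

Consider again a table with at least four levels per variable, and label-invariant models that force no variable to be uniform. By Corollary 6.1 and Theorem 8.1, a search or an average over essential graphs already includes every such model that has a rational MLE. It also includes every such model on which some prior of full support has a rational prediction rule.

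## APPENDIX A

**The product form of a rational MLE.** We prove Lemma 2.1. The function $F(u):=\max_{p\in M}\langle u,\log p\rangle$ is finite, convex and homogeneous of degree one on $\Omega$. The logarithm of any MLE at $u$ is a subgradient of $F$ at $u$. Since $F$ is continuous and $M$ is closed, $\Phi(u)$ is an MLE at every point of $\Omega$ where it is defined. On this open set $\log\Phi$ is a continuous selection of subgradients, so $\nabla F=\log\Phi$.

Write $\Phi_x=\lambda_x\prod_jq_j^{h_j(x)}$, where the $q_j$ are pairwise nonproportional irreducible real polynomials and $h_j\ne0$. Put $\ell_j:=\langle h_j,u\rangle$. Homogeneity and symmetry of second derivatives give $\sum_xu_x\,\partial_y\log\Phi_x=0$, that is,

$$\sum_j\ell_j\,\frac{\partial_yq_j}{q_j}=0\qquad\text{for every }y. \tag{A.1}$$

Thus $q_j$ divides $\ell_j\,\partial_yq_j$. Choosing $y$ with $\partial_yq_j\ne0$ shows that $q_j$ divides $\ell_j$. We may therefore take $q_j=\ell_j$, and (A.1) then reads $\sum_jh_j=0$.

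The subgradients of $F$ are locally bounded on $\Omega$. Hence no $\ell_j$ vanishes in $\Omega$, and no $h_j$ has entries of both signs. Thus $\Phi$ is defined and $F$ is differentiable throughout $\Omega$, so the MLE is unique. Finally, $\Phi(p)=p$ for $p\in M$, because $p$ maximizes its own likelihood over all distributions. □

## APPENDIX B

**Log-linear models and Euler characteristics.** We use the following result of Huh [(2013), Theorem 1]. Let $\mathcal U$ be a smooth irreducible closed subvariety of $(\mathbb C^*)^N$ of dimension $d$. For sufficiently general exponents, the corresponding monomial has exactly $(-1)^d\chi(\mathcal U)$ critical points on $\mathcal U$, where $\chi$ is the Euler characteristic.

In the notation of Section 4, let $\Lambda$ be generated by the differences of exponents within each $f_i$, and let $d$ be its rank. Divide each $f_i$ by one of its terms. This does not change $L$, and it makes the $f_i$ functions on the torus $\operatorname{Hom}(\Lambda,\mathbb C^*)$. Let $\mathcal U$ be the complement of the zero set of $\prod_if_i$ in that torus.

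**Lemma B.1.** *The model $L(f_1,\dots,f_s)$ has a rational MLE if and only if $(-1)^d\chi(\mathcal U)=1$.*

**Proof.** Use a basis of $\Lambda$ to define coordinates $\theta$. The $b_y$ then generate $\mathbb Z^{d+s}$, so $\theta$ and $z$ are monomial functions of the terms of $f$. By (4.1), the MLE is rational exactly when the map

$$(\theta,z)\mapsto\sum_yf_{\{y\}}(\theta,z)\,b_y$$

from $(\mathbb C^*)^{d+s}$ to $\mathbb C^{d+s}$ has a rational inverse. This holds exactly when its general fiber is a single point.

In the fiber over a general point $(v,m)$ we have $z_i=m_i/f_i(\theta)$. The remaining equations say that $\theta$ is a critical point of $\theta^v\prod_if_i^{-m_i}$ on $\mathcal U$. The functions $\theta,f_1,\dots,f_s$ embed $\mathcal U$ as a smooth closed subvariety of a torus, so Huh's theorem applies. □
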